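# Generalization of Max Aggregation Networks on Mixtures of Graphons: A Sharp Depth–Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when large training graphs help message passing neural networks (MPNNs) with max aggregation to generalize. The data are $m$ graphs from a finite mixture of graphons, each with $N$ nodes, $F$ input features and edge density of order $N^{-\alpha}$. For Lipschitz networks of depth $T$ and arbitrary width, the worst case has exactly two regimes. If $T(1-\alpha)\le1$, the complexity of the network disappears from the generalization error as $N\to\infty$, for every measurable graphon. If $T(1-\alpha)>1$, there is a single Lipschitz graphon on which the error stays at the distribution-free order $(\log\cdots\log m)^{-1/F}$, with $T+1$ logarithms. The positive result rests on a concentration inequality for networks with any aggregation, without continuity assumptions on their layers. It shows that a graph of degree $d$ is worth $N/d^T$ samples, up to a factor $T(1+\log N/d)$. Max and sum aggregation attain this value.

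## 1 Introduction

An MPNN classifies a graph in three stages. Each node repeatedly aggregates messages from its neighbors, the resulting node features are averaged, and a last map turns the average into a prediction. The same computation runs at every node, so one may hope that a large graph is worth many training samples.

Maskey, Levie, Lee and Kutyniok (2022) and Maskey, Kutyniok and Levie (2024) studied this effect on finite mixtures of graphons. Their analysis covers mean and normalized sum aggregation. The second paper ends by asking for a generalization theory for max aggregation, which is used, for example, in GraphSAGE (Hamilton et al., 2017). We develop such a theory here.

### 1.1 Uniform Generalization Bounds

Let $(G_g,y_g)_{g=1}^m$ be independent labeled graph-signals and let $\mathcal L$ be a loss. Write
$$R_{\rm emp}(\Theta)=\frac1m\sum_{g=1}^m\mathcal L(\Theta(G_g),y_g),\qquad R_{\rm exp}(\Theta)=\mathbb E\,\mathcal L(\Theta(G),y).$$
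The *generalization error* of a class $\mathcal H$ is
$$\mathrm{GE}(\mathcal H)=\mathbb E\sup_{\Theta\in\mathcal H}|R_{\rm emp}(\Theta)-R_{\rm exp}(\Theta)|.$$
For a mixture of $\Gamma$ graphons, we say that *large graphs help* if, for every $m$,
$$\limsup_{N\to\infty}\mathrm{GE}(\mathcal H)\le\sqrt{(\Gamma-1)/m}.\tag{1}$$
The right-hand side is the cost of estimating the class frequencies and does not involve $\mathcal H$. For noiseless data and Lipschitz networks with mean aggregation, the uniform convergence result of Maskey et al. (2024) gives (1) at every depth. It assumes Lipschitz graphons on $D$-dimensional spaces and $\alpha<1/(2D+2)$.

### 1.2 Main Contribution

Theorem 2.1 shows that, for max aggregation, (1) holds for all mixtures if and only if $T(1-\alpha)\le1$. Beyond this threshold, the graphon assumption does not improve the worst-case order of the error at all. Thus two max layers can defeat (1) on dense graphs, and sparsity restores it. We also show that arbitrarily small graphon noise can destroy (1) below the threshold.

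Theorem 2.2 treats finite classes of networks with arbitrary aggregation. It identifies the effective number of samples in a graph as the number of nodes divided by the size of a receptive field. Its constants are absolute, so the depth may grow with $N$.

### 1.3 Related Work

**Convergence of GNNs.** Keriven et al. (2020) proved convergence of graph convolutional networks on random graphs. Adam-Day et al. (2024) treated architectures built from weighted means. The closest result on max aggregation is that of Cordonnier et al. (2024). They prove convergence on complete weighted graphs, with each message multiplied by a Lipschitz edge weight. The max aggregation example of Keriven and Viegas (2026) also uses weighted edges. With Bernoulli edges, a single unlikely neighbor can determine a maximum, and convergence to the continuous network can fail (Section 3).

**Generalization bounds of GNNs.** Distribution-free bounds based on compactness appear in Levie (2023) and Amran et al. (2026). Our baseline, Theorem 2.1(a), is a covering argument of this kind and follows Xu and Mannor (2012). Chen et al. (2026) bound the risk on a fixed graph in terms of its receptive fields. Our lower bound uses the known connection between message passing and modal logic (Hella et al., 2015; Barceló et al., 2020).

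**Concentration of local functions.** For averages of radius-$T$ functions on random graphs, the Efron–Stein inequality gives variance $d^{2T}/N$, up to logarithms (Stephan and Massoulié, 2020, Section 8.2). Barbour et al. (2018) give related moment bounds. On a fixed graph, the smaller order $d^T/N$ follows from the read-$k$ inequalities of Finner (1992) and Gavinsky et al. (2015). We extend their conclusion to the randomness of the graph itself. For this we use paired samples, as in Steinke and Zakynthinou (2020), and the passage from entropy to tails due to Marton (1986).

## 2 MPNNs with General Aggregation on Mixtures of Graphons

Graphs are simple and undirected, with node set $[N]$. We write $B_t(S)$ for the set of nodes within distance $t$ of $S$, and add a superscript to specify the graph. Euclidean spaces carry the supremum norm. We put $\ell_0(x)=x$ and $\ell_{t+1}(x)=\log(e+\ell_t(x))$. "With high probability" means with probability tending to one as $N\to\infty$.

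### 2.1 Random Graph Models

**Definition 2.1.** A *random graph-signal model* (RGSM) consists of a standard probability space $(\chi,\mu)$, a symmetric measurable $W:\chi^2\to[0,1]$ and a measurable $f:\chi\to[0,1]^F$. To sample it with size $N$ and degree parameter $d\in(0,N]$, put $\rho=d/N$. Draw independent points $X_i\sim\mu$ and independent uniform variables $U_{ij}\in[0,1]$, $i<j$. Node $i$ has feature $f(X_i)$, and $\{i,j\}$ is an edge if $U_{ij}\le\rho W(X_i,X_j)$. *Sparsity $\alpha$* means $d=N^{1-\alpha}$.

Our upper bounds need no further assumptions. The example in Theorem 2.1(c) satisfies all the regularity conditions of Maskey et al. (2024), which we now recall.

**Definition 2.2.** An RGSM is *admissible* if:

- $\chi$ is a compact metric space of diameter at most one, with covering numbers $O(r^{-D})$ for some finite $D$;
- $W$ and $f$ are Lipschitz;
- $W(x,x)=1$ for all $x$, and $\inf_x\int W(x,y)\,d\mu(y)>0$.

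**Random noise.** Under *graphon noise of level $\varepsilon$*, each graph is sampled from $W+V$, with a fresh random kernel $V$ satisfying $\|V\|_\infty\le\varepsilon$. There is no noise unless we say so.

### 2.2 Message Passing Neural Networks

**Definition 2.3.** An MPNN of depth $T$ starts from the input features $\mathbf f_i^{(0)}$ and computes
$$\mathbf f_i^{(t)}=\Psi^{(t)}\Big(\mathbf f_i^{(t-1)},\ \mathrm{AGG}^{(t)}\{\!\{\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)}):j\sim i\}\!\}\Big),\qquad \Theta(G)=\Upsilon\Big(\frac1N\sum_i\mathbf f_i^{(T)}\Big).$$

We use two hypothesis spaces.

- $\mathrm{Max}_{L,T}$ consists of the networks whose aggregation is the coordinatewise maximum, with $\max\emptyset=0$. Their maps $\Phi^{(t)},\Psi^{(t)},\Upsilon$ are $L$-Lipschitz and have norm at most $L$ at the origin. Their widths are arbitrary.
- $\mathrm{Any}_{F_T,T}$ consists of the networks whose last node features lie in $[0,1]^{F_T}$ and whose map $\Upsilon$ is 1-Lipschitz. Their message, update and aggregation functions need only be measurable. Sum, max, median and attention are all allowed.

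### 2.3 Graph Classification Setting

A *mixture of graphons* draws a label $j\in[\Gamma]$ with probability $\gamma_j$ and then samples the $j$-th of $\Gamma$ given RGSMs. The loss takes values in $[0,1]$ and is 1-Lipschitz in its first argument. All lower bounds use one class and the loss $\min(1,|z|)$.

### 2.4 The Main Generalization Results

**Theorem 2.1 (max aggregation).** *Fix integers $T,F,\Gamma\ge1$, and fix $L\ge1$ and $\alpha\in[0,1]$. Write $\mathrm{GE}=\mathrm{GE}(\mathrm{Max}_{L,T})$. There are $c,C>0$, depending only on these parameters, such that the following hold.*

*(a) Every distribution of labeled graphs with features in $[0,1]^F$ satisfies*
$$\mathrm{GE}\le C\,\ell_{T+1}(m)^{-1/F}.$$

*(b) If $T(1-\alpha)\le1$, then for every mixture of graphons there is a sequence $\eta_N\to0$ such that, for all $m$ and $N$,*
$$\mathrm{GE}\le\sqrt{(\Gamma-1)/m}+\eta_N.$$
*If $T(1-\alpha)<1$, one can take $\eta_N=C\,\ell_T(N)^{-1/F}$ for all mixtures.*

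*(c) If $T(1-\alpha)>1$, there is one admissible RGSM such that, for every $m$,*
$$\liminf_{N\to\infty}\mathrm{GE}\ge c\,\ell_{T+1}(m)^{-1/F}.\tag{2}$$

*(d) If $T\ge2$ and $\alpha<1$, there is an admissible RGSM such that, for every $\varepsilon>0$, some graphon noise of level $\varepsilon$ gives (2) for every $m$.*

For $\alpha<1$, the rate $\ell_T(N)^{-1/F}$ in (b) is also optimal (Remark 4.1). These rates are slow because the class has unlimited width. Classes of bounded description length admit polynomial rates. Put
$$\delta=T\Big(1+\frac{\log N}{d}\Big)\frac{d^T}{N}.$$

**Theorem 2.2 (any aggregation).** *There are absolute constants $c,C>0$ such that the following hold for all $T,m\ge1$ and $2\le d\le N$.*

*(a) For every mixture of graphons and every finite $\mathcal H\subset\mathrm{Any}_{F_T,T}$,*
$$\mathrm{GE}(\mathcal H)\le\sqrt{\frac{\Gamma-1}{m}}+C\sqrt{\frac{\delta\,\log(2F_T)\log(2|\mathcal H|)}{m}}.$$

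*(b) For every $n\ge1$, there are an RGSM with $W\equiv1$ and $F=\lceil\log_2(2n+1)\rceil$, and a class $\mathcal H\subset\mathrm{Max}_{1,T}\cap\mathrm{Any}_{1,T}$ of $2^n$ networks, such that*
$$\mathrm{GE}(\mathcal H)\ge c\min\left\{1,\sqrt{\frac{n}{m\max(1,N/d^T)}}\right\}.$$
*The same functions are computed by 1-Lipschitz networks with sum aggregation.*

Part (a) extends to an infinite class by passing to a uniform $\epsilon$-net and adding $2\epsilon$. At constant degree, $\delta\to0$ up to depth $\log_dN-3\log_d\log N$. A bound of order $d^{2T}/N$ stops at half that depth.

## 3 Concentration of Graph MPNNs around their Means

Call $h_v$ *$T$-local* if it is a measurable function of the subgraph induced on $B_T(v)$ and its features. Each coordinate of $\mathbf f_v^{(T)}$ is $T$-local.

**Proposition 3.1.** *Sample any RGSM with $2\le d\le N$. If the functions $h_v\in[0,1]$ are $T$-local and $Z=\frac1N\sum_vh_v$, then*
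$$\mathbb P(|Z-\mathbb EZ|\ge s)\le6\exp(-cs^2/\delta)\qquad(s>0),$$
*with an absolute constant $c>0$.*

The difficulty is that the set of variables read by $h_v$ is random. We place the graph inside a slightly denser host graph and resample only within the host. In the host, these sets are fixed. The following lemma, proved in Appendix B, controls their overlaps. Put
$$\kappa=100\,d^{T-1}(d+4\log N).$$

**Lemma 3.1.** *Every graph $H$ on $[N]$ has a set $\mathrm{Bad}(H)\subseteq[N]$ with the following properties.*

1. *Each node belongs to $B_T^H(v)$ for at most $\kappa$ nodes $v\notin\mathrm{Bad}(H)$.*
2. *If $H$ is an Erdős–Rényi graph with edge probability at most $(1+1/T)\rho$, then $\log\mathbb E\exp(|\mathrm{Bad}(H)|/\kappa)\le N^{-3}$.*

Let $\omega=(\omega_a)_{a\in I}$ collect the variables $X_i$ and $U_{ij}$, and let $P$ be its product law. Write $\mathrm{KL}(Q)=\mathrm{KL}(Q\|P)$.

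We use Shearer's inequality in relative entropy form (see Madiman and Tetali, 2010). If $P$ is any product measure, and weights $w_A\ge0$ satisfy $\sum_{A\ni a}w_A\le k$ for every coordinate $a$, then
$$\sum_Aw_A\,\mathrm{KL}(Q_A\|P_A)\le k\,\mathrm{KL}(Q\|P),\tag{3}$$
where the subscript $A$ denotes a marginal.

**Lemma 3.2.** *Let $\mathrm{KL}(Q)<\infty$. Obtain $Q'$ from $Q$ by resampling each coordinate from $P$, independently with probability $1/(2T)$. Then $\mathrm{KL}(Q')\le(1-\frac1{2T})\mathrm{KL}(Q)$, and*
$$|\mathbb E_QZ-\mathbb E_{Q'}Z|\le\sqrt{\frac{\kappa}{2N}\big(\mathrm{KL}(Q)-\mathrm{KL}(Q')\big)}+\frac\kappa N\big(\mathrm{KL}(Q)+N^{-3}\big).$$

*Proof.* Let $A$ be the random set of retained coordinates. Convexity gives $\mathrm{KL}(Q')\le\mathbb E_A\mathrm{KL}(Q_A\|P_A)$, and (3) gives the first claim.

For the second, draw four independent objects: $\omega\sim Q$, $\omega'\sim P$, uniform signs $\sigma\in\{\pm\}^I$, and a set $J\subseteq I$ containing each index independently with probability $1/T$. For $a\in J$, put $\xi_a^{\sigma_a}=\omega_a$ and $\xi_a^{-\sigma_a}=\omega_a'$. Define
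$$\mathcal O=\big(J,\ (\omega_a)_{a\notin J},\ (\xi_a^+,\xi_a^-)_{a\in J}\big).\tag{4}$$
Then $\omega$ is a function $\omega(\mathcal O,\sigma)$. For fresh uniform signs $\sigma'$, the configuration $\omega(\mathcal O,\sigma')$ has law $Q'$. When $Q=P$, the signs $\sigma$ are independent of $\mathcal O$.

Let $\Delta$ be the relative entropy of the law of $\sigma$ given $\mathcal O$ with respect to uniform signs. Let $Q_{\mathcal O}$ and $P_{\mathcal O}$ be the laws of $\mathcal O$ when $\omega\sim Q$ and $\omega\sim P$. The chain rule and two applications of data processing give
$$\mathrm{KL}(Q)\ge\mathrm{KL}(Q_{\mathcal O}\|P_{\mathcal O})+\mathbb E\Delta\ge\mathrm{KL}(Q')+\mathbb E\Delta.\tag{5}$$

Define the host $H$ by joining $i$ and $j$ if some value of $U_{ij}$ listed in $\mathcal O$ is at most $\rho$. For every choice of signs, the sampled graph is a subgraph of $H$. Hence, given $\mathcal O$, the function $h_v$ reads only the signs of nodes and pairs inside $B_T^H(v)$.

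Let $\Delta_v$ be the relative entropy of these signs, given $\mathcal O$. Lemma 3.1(1) and (3) give $\sum_{v\notin\mathrm{Bad}(H)}\Delta_v\le\kappa\Delta$. By Pinsker's inequality, replacing $\sigma$ with $\sigma'$ changes the conditional mean of $h_v$ by at most $\sqrt{\Delta_v/2}$. The Cauchy–Schwarz inequality now yields
$$|\mathbb E_QZ-\mathbb E_{Q'}Z|\le\sqrt{\frac{\kappa\,\mathbb E\Delta}{2N}}+\frac{\mathbb E|\mathrm{Bad}(H)|}N.$$

Under $P_{\mathcal O}$, the host is Erdős–Rényi with edge probability at most $(1+1/T)\rho$. The variational formula for relative entropy and Lemma 3.1(2) therefore give
$$\mathbb E|\mathrm{Bad}(H)|\le\kappa\big(\mathrm{KL}(Q_{\mathcal O}\|P_{\mathcal O})+N^{-3}\big).$$
Together with (5), this proves the claim. ∎

*Proof of Proposition 3.1.* Put $\bar\delta=T\kappa/N$, so that $1/N\le\bar\delta\le400\delta$. We claim that every $Q$ with $D_0=\mathrm{KL}(Q)<\infty$ satisfies
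$$|\mathbb E_QZ-\mathbb E_PZ|\le8\sqrt{\bar\delta(D_0+1)}.\tag{6}$$
We may assume $\bar\delta(D_0+1)\le1$, and hence $D_0\le N$.

Apply Lemma 3.2 repeatedly, in $\lceil2\log N\rceil$ blocks of $2T$ steps. At the start of block $b=0,1,\ldots$, the entropy is at most $e^{-b}D_0$. The entropy decrements in this block sum to at most $e^{-b}D_0$. By Cauchy–Schwarz, the block changes the mean of $Z$ by at most
$$\sqrt{\bar\delta e^{-b}D_0}+2\bar\delta(e^{-b}D_0+N^{-3}).$$
After the last block the entropy is at most $1/N$, so Pinsker's inequality bounds the remaining difference by $\sqrt{\bar\delta}$. The total is at most
$$3\sqrt{\bar\delta D_0}+4\bar\delta(D_0+1)+\sqrt{\bar\delta},$$
which proves (6).

If $\{Z-\mathbb EZ\ge s\}$ has probability $p>0$, let $Q$ be $P$ conditioned on this event. Then $D_0=\log(1/p)$, and (6) gives $p\le\exp(1-s^2/(64\bar\delta))$. The lower tail is identical. ∎

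At $d^T=N$, Proposition 3.1 gives no decay. To settle this case, we use the fact that a maximum ignores multiplicities.

Let $1/r$ be a positive integer. Partition $[0,1]^F$ into $n_0=r^{-F}$ cubes of side $r$, called *colors*. Let $\tau_0(v)$ be the color of the feature of $v$, and define its *types* by
$$\tau_t(v)=\big(\tau_{t-1}(v),\{\tau_{t-1}(u):u\sim v\}\big).\tag{7}$$
There are at most $n_t=4^{n_{t-1}}$ types of depth $t$. Let $\pi(G)$ be the empirical distribution of $\tau_T$ over the nodes.

**Proposition 3.2.** *Fix an RGSM, $T$ and $r$. If $d=N^{1/T}$, then the variance of each coordinate of $\pi(G)$ tends to zero.*

*Proof.* For a color $c$, put $\lambda_c(x)=\int_{f^{-1}(c)}W(x,y)\,d\mu(y)$. Given $\epsilon>0$, choose $\eta>0$ such that
$$E=\{x:0<\lambda_c(x)<\eta\text{ for some }c\}$$
has measure at most $\epsilon$. Define
$$\tilde\tau_1(v)=\begin{cases}\tau_1(v),&X_v\in E,\\ \big(\tau_0(v),\{c:\lambda_c(X_v)>0\}\big),&X_v\notin E,\end{cases}$$
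and obtain $\tilde\tau_t$ for $t\ge2$ from the recursion (7). The probability that $\tilde\tau_1\ne\tau_1$ at some node is at most $Nn_0e^{-\eta\rho(N-1)}=o(1)$. It therefore suffices to bound the variance of $Z=\frac1N\sum_vh_v$, where $h_v$ indicates a given value of $\tilde\tau_T(v)$.

Use (4) with $Q=P$ and $J=I$. Replacing $\sigma$ by $\sigma'$ now resamples each coordinate with probability $1/2$. In terms of the orthogonal Hoeffding decomposition $Z=\sum_AZ_A$,
$$\operatorname{Var}\mathbb E[Z\mid\mathcal O]=\operatorname{Cov}\big(Z(\omega(\mathcal O,\sigma)),Z(\omega(\mathcal O,\sigma'))\big)=\sum_{A\ne\emptyset}2^{-|A|}\mathbb EZ_A^2\le\tfrac12\operatorname{Var}Z.$$
Thus $\operatorname{Var}Z\le2\,\mathbb E\operatorname{Var}(Z\mid\mathcal O)$. If each sign is read by at most $k$ of the $h_v$, Fourier expansion in the signs and Cauchy–Schwarz give
$$\operatorname{Var}(Z\mid\mathcal O)=N^{-2}\sum_{A\ne\emptyset}\Big(\sum_v\hat h_v(A)\Big)^2\le k/N.$$

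Call a node *flagged* if one of its two listed positions lies in $E$. The function $h_v$ reads only the nodes of $B_{T-1}^H(v)$, the host neighbors of flagged nodes in that ball, and pairs among all these nodes.

The host has edge probability at most $2\rho$. The flags are independent of the host and of each other, and have probability at most $2\epsilon$. By Chernoff's inequality, with high probability every node has at most $3d$ host neighbors, of which at most $5\epsilon d$ are flagged. We may then take
$$k=(1+5\epsilon d)\,T(3d)^{T-1}.$$
Since $d^T=N$, we get $\limsup_N\operatorname{Var}Z\le10T3^{T-1}\epsilon$. Let $\epsilon\to0$. ∎

**Discussion.** We center at the mean because the continuous network can give the wrong answer even below the threshold. Take three groups of equal mass with distinct features. Join the first two with weight one. Give the points of the second group a uniform coordinate $x\in[0,1]$, and join them to the third group with weight $x^2$.

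For every $\alpha<1$, a fraction of order $d^{-1/2}$ of the second group has no neighbor in the third. Almost every node of the first group sees such a node, and two max layers detect this. In the continuum these points form a null set, which an essential supremum ignores.

## 4 Generalization Analysis on Mixtures of Graphons

### 4.1 Upper Bounds

Let $R_j(\Theta)$ be the expected loss on class $j$, and let $\hat\gamma_j$ be the empirical class frequencies. We have
$$\mathbb E\sum_j|\hat\gamma_j-\gamma_j|\le\sum_j\sqrt{\gamma_j(1-\gamma_j)/m}\le\sqrt{(\Gamma-1)/m}.$$
Consequently,
$$\mathrm{GE}(\mathcal H)\le\sqrt{\frac{\Gamma-1}m}+\mathbb E\sup_{\Theta\in\mathcal H}\Big|\frac1m\sum_g\big(\mathcal L(\Theta(G_g),y_g)-R_{y_g}(\Theta)\big)\Big|.\tag{8}$$

*Proof of Theorem 2.2(a).* Condition on the labels and fix $\Theta$. Let $\mathbf z$ be the pooled feature vector of one graph. Proposition 3.1 and a union bound over coordinates show that $\|\mathbf z-\mathbb E\mathbf z\|_\infty$ has sub-Gaussian norm at most $C\sqrt{\delta\log(2F_T)}$.

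The loss is a 1-Lipschitz function of $\mathbf z$. Each summand in (8) therefore satisfies the same bound, up to an absolute factor. The summands are independent and centered, so their average has sub-Gaussian norm at most $C\sqrt{\delta\log(2F_T)/m}$. Taking the expected maximum over $\mathcal H$ costs a factor $C\sqrt{\log(2|\mathcal H|)}$. ∎

*Proof of Theorem 2.1(a) and (b).* Let $\Theta\in\mathrm{Max}_{L,T}$. All its node features are bounded by a constant depending only on $L$ and $T$. Rounding the inputs to the centers of their colors changes the last node features by at most $L^{2T}r$. After rounding, induction shows that $\mathbf f_v^{(t)}$ is a function of $\tau_t(v)$, and this function is the same on every graph. Hence any two graph-signals satisfy
$$\sup_{\Theta\in\mathrm{Max}_{L,T}}\|\Theta(G)-\Theta(G')\|_\infty\le C\big(r+\|\pi(G)-\pi(G')\|_1\big).\tag{9}$$

We choose $r$ using the following consequence of $n_t=4^{n_{t-1}}$. For each $a>0$ there is $c'>0$ such that, for all large $x$,
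$$n_0\le c'\ell_T(x)\quad\Longrightarrow\quad n_T\le x^a.\tag{10}$$
Bounded values of $m$ or $N$ are absorbed into the constants.

For (a), partition the simplex of histograms into at most $(3/r)^{n_T}$ sets of $\ell^1$-diameter at most $2r$. Together with the label, this partitions the data space. By (9), the loss of each network varies by at most $Cr$ on a cell. Comparing empirical and true cell frequencies gives
$$\mathrm{GE}\le Cr+\sqrt{\Gamma(3/r)^{n_T}/m}.$$
Apply (10) with $x=\ell_1(m)$ and $a=1/3$. This allows $r\asymp\ell_{T+1}(m)^{-1/F}$ with $(3/r)^{n_T}\le e^{3n_T^2}\le\sqrt m$, and (a) follows.

For (b), combine (8) and (9) to obtain
$$\mathrm{GE}\le\sqrt{(\Gamma-1)/m}+Cr+C\max_j\mathbb E_j\|\pi(G)-\pi(G')\|_1,\tag{11}$$
where $G,G'$ are independent samples from class $j$. If $T(1-\alpha)=1$, Proposition 3.2 shows that the last term tends to zero for each $r$. Let $\eta_N$ be the infimum over $r$ of the sum of the last two terms.

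Suppose instead that $T(1-\alpha)<1$. If $d<2$, replace $(d,W)$ by $(2,dW/2)$, which leaves the model unchanged. There is $a>0$ with $\delta\le N^{-4a}$ for large $N$. By Proposition 3.1, the last term in (11) is at most $Cn_T\sqrt\delta$. By (10), we may take $r\asymp\ell_T(N)^{-1/F}$ with $n_T\le N^a$. This proves (b). ∎

### 4.2 A Graphon on which Large Graphs do not Help

Put $\beta=1-\alpha$ and assume $T\beta>1$, so that $T\ge2$. We divide a positive fraction of the nodes, called *roots*, into groups. Each group has an *address*, which is a nested set that $T$ max layers can read. It also has a *switch*, which one rare node can turn on. That node reaches about $d^t$ nodes in $t$ layers, so it can reach the whole group when $d^T\gg N$.

**The space.** There are $\Lambda=2T+2$ *roles*,
$$\mathsf a_0,\ldots,\mathsf a_{T-1},\qquad \mathsf s_0,\ldots,\mathsf s_{T-1},\qquad\mathsf{veto},\qquad\mathsf{root},$$
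each of total mass $1/\Lambda$. Number them from $0$ to $\Lambda-1$. A point with role number $l$ and *tag* $\xi\in[0,1]^F$ has feature $(2l\mathbf 1+\xi)/(2\Lambda)$. Features of distinct roles are at distance at least $1/(2\Lambda)$.

For each *scale* $j\ge1$, let $V_{j,0}=\{2^{-j},2\cdot2^{-j},\ldots,1\}^F$, and let $V_{j,t+1}$ be the power set of $V_{j,t}$. Put $K_j=|V_{j,T}|$. A *switch* of scale $j$ is a pair $s=(j,u)$ with $u\in V_{j,T}$. Enumerate all switches by positive integers $\#s$. The points are as follows.

- **Roots** form a copy of $[0,1]$, with uniform measure and tag $0$. For each $j$, divide it into $K_j$ equal open intervals $I_s$, one for each switch of scale $j$.
- **The veto** is a single atom with tag $0$.
- **Address atoms** $a(j,t,u)$ have role $\mathsf a_t$, for $0\le t<T$ and $u\in V_{j,t}$. The tag is $u$ if $t=0$, and $2^{-j}\mathbf 1$ otherwise. Their masses are any positive numbers with the required totals.
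- **Switch atoms** $b(s,k,t)$ have role $\mathsf s_t$, for $0\le t<T$ and integers $k\ge\#s$. The tag is $2^{-j}\mathbf 1$, where $j$ is the scale of $s$. The mass is $2^{-k}/(2\Lambda)$ if $t=0$, and a fixed multiple of $k^{-3}$ otherwise.

These masses are summable because exactly $k$ switches satisfy $\#s\le k$.

Give the switch atoms the even positive integers, in order of increasing $k$, and give the other atoms the odd ones. Place atom number $i$ at $(\text{feature},-1/i)\in\mathbb R^{F+1}$, and place the root $x$ at $(\text{feature},x)$. Let $\chi$ be the closure of these points, with half the supremum metric. Let $f$ be the projection onto the first $F$ coordinates.

For the atom $a$ with number $i$, put $w_a=1/(2i^2)$. Its supremum distance from the rest of $\chi$ is at least $w_a$. The atom $b(s,k,t)$ has number at most $2Tk^2$, so $w_{b(s,k,t)}\ge(8T^2k^4)^{-1}$.

**The graphon.** To *link* two atoms $a,a'$ means to set $W(a,a')=\min(w_a,w_{a'})$. Define a symmetric $W$ by the following rules, with value zero elsewhere.

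1. Points with the same role have weight one.
2. Link $a(j,t,u)$ to $a(j,t-1,u')$ whenever $u'\in u$. Link $b(s,k,t)$ to $b(s,k,t-1)$.
3. Set $W(b(s,k,1),\mathsf{veto})=c_0k2^{-\beta k}$. Choose $c_0>0$ so that this never exceeds $\min(w_{b(s,k,1)},w_{\mathsf{veto}})$.
4. For a root $x$ and an atom $a$ of level $T-1$, set $W(x,a)=\min\{w_a,\operatorname{dist}(x,\mathbb R\setminus O_a)\}$. Here $O_a=I_s$ for $a=b(s,k,T-1)$, and $O_a=\bigcup_{u\ni u'}I_{(j,u)}$ for $a=a(j,T-1,u')$.

**Lemma 4.1.** *This RGSM is admissible.*

*Proof.* The space is a compact subset of $\mathbb R^{F+1}$ of diameter at most one, and $f$ is Lipschitz. Rule 1 gives $W(x,x)=1$ and degree at least $1/\Lambda$. The kernel in rule 1 is Lipschitz because the roles are separated.

Let $W'$ be the remaining part of $W$, and compare $W'(x,y)$ with $W'(x',y)$ for $x\ne x'$. If both points are roots, rule 4 bounds the difference by $\|x-x'\|_\infty$. If exactly one is a root, then $\|x-x'\|_\infty\ge1/(2\Lambda)$. Suppose neither is a root. Then $W'(x,y)\ne0$ only if $x$ is an atom, in which case $W'(x,y)\le w_x\le\|x-x'\|_\infty$. The same holds for $x'$. Thus $W'$ is Lipschitz. ∎

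**The network.** Fix a scale $j$ and put $r=2^{-j}/(4\Lambda)$. Write $\Diamond\phi$ for "some neighbor satisfies $\phi$". Let $[\mathsf a_t]$ and $[\mathsf s_t]$ say that a node has the indicated role and tag $2^{-j}\mathbf 1$. For $t=T$, both symbols instead say that the node is a root.

For $u\in V_{j,0}$, let $A_{0,u}$ say that a node has role $\mathsf a_0$ and tag $u$. For $1\le t\le T$ and $u\in V_{j,t}$, define
$$A_{t,u}=[\mathsf a_t]\wedge\bigwedge_{u'\in u}\Diamond A_{t-1,u'}\wedge\bigwedge_{u'\in V_{j,t-1}\setminus u}\neg\Diamond A_{t-1,u'}.$$
The switches are read by
$$S_1=[\mathsf s_1]\wedge\Diamond[\mathsf s_0]\wedge\neg\Diamond\,\mathsf{veto},\qquad S_t=[\mathsf s_t]\wedge\Diamond S_{t-1}\quad(2\le t\le T).$$

Encode truth by $r$ and falsity by $0$. Each basic statement says that the input feature equals some $z$, and we implement it by $(r-\|\mathbf f^{(0)}-z\|_\infty)_+$. Implement negation by $y\mapsto r-y$, conjunction and disjunction by minimum and maximum, and $\Diamond$ by max aggregation. Copy the input feature through the layers. These operations, their compositions and their tuples are 1-Lipschitz in the supremum norm. Their values at the origin have norm at most $r$.

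The separation of tags and roles makes each basic test exact, except that $A_{0,u}$ may take intermediate values at atoms $a(j',0,\cdot)$ with $j'\ne j$. Those values have no effect. They enter only the formulas $A_{1,u}$, whose first conjunct vanishes outside the atoms $a(j,1,\cdot)$. All $\mathsf a_0$-neighbors of those atoms have scale $j$.

We obtain $T$ layers whose last features are
$$r\,\mathbf 1\Big[S_T\wedge\bigvee_{u\in M}A_{T,u}\Big],\qquad M\subseteq V_{j,T}.$$
Let $\mathbf z(G)$ be their average over the nodes. Call a root in $I_s$ *interior* if it is at distance at least $1/\log N$ from the ends of $I_s$.

**Lemma 4.2.** *There is $p_0>0$, independent of $j$, with the following property. For fixed $j$ and large $N$, there are events $\mathrm{On}_s$ and $\mathrm{Off}_s$ for the switches $s$ of scale $j$. Up to $o(1)$ in total variation, these $K_j$ pairs of events are independent and each event has probability at least $p_0$. With high probability, for every $s=(j,u)$:*

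1. *$I_s$ contains $(1+o(1))N/(\Lambda K_j)$ interior root nodes, and each satisfies $A_{T,u}$ and no other $A_{T,u'}$.*
2. *If $\mathrm{Off}_s$ occurs, none of these nodes satisfies $S_T$.*
3. *If $\mathrm{On}_s$ occurs, all of them satisfy $S_T$.*

The proof is in Appendix C. The purpose of the veto is to disable the indices $k$ for which $b(s,k,0)$ is no longer rare. This keeps each switch random at every large $N$.

*Proof of Theorem 2.1(c).* Let $G,G'$ be independent samples. Let $M$ be the set of $u$ for which the switch $(j,u)$ is on in $G$ and off in $G'$. Lemma 4.2 and Chernoff's inequality give
$$\mathbb P(|M|<p_0^2K_j/2)\le e^{-p_0^2K_j/8}+o(1).$$
With high probability, $\mathbf z_M(G)=r|M|/(\Lambda K_j)+o(1)$ and $\mathbf z_M(G')=o(1)$. With $c_1=p_0^2/(4\Lambda)$, it follows that
$$\mathbb P\big(\|\mathbf z(G)-\mathbf z(G')\|_\infty<c_1r\big)\le e^{-p_0^2K_j/8}+o(1).\tag{12}$$

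Given $m$, choose the least $j$ with $K_j\ge8p_0^{-2}\log(2m)$. The number $K_j$ is obtained from $2^{jF}$ by $T$ exponentiations. Minimality of $j$ therefore gives $2^{jF}\le C\ell_{T+1}(m)$, and hence $r\ge c\,\ell_{T+1}(m)^{-1/F}$.

Given the training graphs, complete the network with
$$\Upsilon(z)=\min_{g\le m}\|z-\mathbf z(G_g)\|_\infty.$$
This network belongs to $\mathrm{Max}_{1,T}$ and has zero empirical risk. By (12) and a union bound, its loss on a fresh graph is at least $c_1r$ with probability at least $1/2-o(1)$, jointly over the training set and the fresh graph. Thus $\liminf_N\mathrm{GE}\ge c_1r/2$. ∎

*Proof of Theorem 2.1(d).* Use the same construction, but delete the weights in rule 3 and all links between $b(s,k,0)$ and $b(s,k,1)$. The model remains admissible.

For each switch $s$, the noise tosses an independent fair coin. On heads, it restores the link between $b(s,\#s,0)$ and $b(s,\#s,1)$, multiplied by $\min(\varepsilon,1)$. Let $\mathrm{On}_s$ and $\mathrm{Off}_s$ be the two outcomes.

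At a fixed scale, the atoms $b(s,\#s,t)$ have fixed positive masses, and their nonzero link weights do not depend on $N$. Since $d=N^\beta$ with $\beta>0$, with high probability each node at such an atom has a neighbor at every atom linked to it. Likewise, each interior root in $I_s$ has a neighbor at $b(s,\#s,T-1)$. If the coin shows tails, no node at $b(s,\cdot,1)$ satisfies $S_1$. The addresses are unchanged. Hence Lemma 4.2 holds with $p_0=1/2$, and the preceding proof applies. ∎

**Remark 4.1 (optimality of the rate in $N$).** Let $\alpha<1$. Put $q_T=N^3$ and $q_{t-1}=\lceil\log_2q_t\rceil$. Choose a set $V_0$ of $q_0$ tags with separation of order $q_0^{-1/F}$. For $t\ge1$, choose a family $V_t$ of $q_t$ subsets of $V_{t-1}$.

Use one address atom for each element of $V_t$, $0\le t\le T$, with level $T$ serving as the roots. Give each level mass $1/(T+1)$, spread uniformly, and give the membership links weight one. Atoms below level $T$ have mass at least $c/\log N$. With high probability, every node therefore satisfies its own address formula.

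Two independent samples share a root atom with probability at most $1/N$. Hence, with high probability, the pooled features of the formulas $\bigvee_{u\in M}A_{T,u}$ separate them by $cq_0^{-1/F}$. The same readout gives $\mathrm{GE}\ge c\,\ell_T(N)^{-1/F}$ for each fixed $m$ and all large $N$. Here the RGSM depends on $N$, as the uniform statement in Theorem 2.1(b) permits.

### 4.3 A Lower Bound for Finite Classes

The next lemma is proved in Appendix B.

**Lemma 4.3.** *In the Erdős–Rényi graph with edge probability $d/N$ and $d\ge2$, put $Y=|B_T(1)|$ and $b=\min(d^T,N)$. Then $\mathbb EY\ge b/128$ and $\mathbb EY^2\le8b^2$.*

*Proof of Theorem 2.2(b).* We use Assouad's method. Let $\chi$ consist of $2n$ *marks* $(l,\pm1)$, $l\in[n]$, and one blank point. Their features are distinct vertices of $\{0,1\}^F$, and $W\equiv1$.

For $\theta\in\{\pm1\}^n$, let $\Theta_\theta$ be the fraction of nodes within distance $T$ of a node carrying some mark $(l,\theta_l)$. The indicator of these marks extends to a 1-Lipschitz function with values in $[0,1]$. It is propagated by either of the updates
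$$h_v\mapsto\max\Big(h_v,\max_{u\sim v}h_u\Big),\qquad h_v\mapsto\max\Big(h_v,\min\Big(1,\sum_{u\sim v}h_u\Big)\Big).$$
Thus $\Theta_\theta$ has the required form.

Put $q=2^{-11}/b$ and $\epsilon=\frac14\min\{1,\sqrt{n/(mNq)}\}$. For $\sigma\in\{\pm1\}^n$, give the mark $(l,\pm1)$ mass $\frac q{2n}(1\pm\sigma_l\epsilon)$. The risk is
$$R_\sigma(\theta)=\varphi\Big(\frac q2\big(1+\epsilon\langle\sigma,\theta\rangle/n\big)\Big),\qquad\varphi(x)=1-\mathbb E(1-x)^Y.$$
For $0\le x\le q$, Lemma 4.3 gives $\varphi'(x)\ge\mathbb EY-q\,\mathbb EY^2\ge b/256$. Therefore
$$R_\sigma(\theta)-\min_{\theta'}R_\sigma(\theta')\ge\frac{c\epsilon}n\,|\{l:\theta_l=\sigma_l\}|.$$

The training data consist of $mN$ independent points and of edges independent of those points. The laws of the data before and after flipping one $\sigma_l$ have relative entropy at most $4mNq\epsilon^2/n\le1/4$. Their total variation distance is thus less than $1/2$.

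For uniform $\sigma$, every learner $\hat\theta$ consequently has $\mathbb P(\hat\theta_l=\sigma_l)\ge1/4$. For some $\sigma$, its expected excess risk is at least $c\epsilon/4$. The expected excess risk of empirical risk minimization is at most $2\,\mathrm{GE}(\mathcal H)$, which proves the claim. ∎

## 5 Conclusion

For Lipschitz MPNNs with max aggregation, large graphs help on every mixture of graphons exactly when $T(1-\alpha)\le1$. Beyond the threshold, one admissible graphon is as hard as an arbitrary data distribution. For finite classes with arbitrary aggregation, the ratio $N/d^T$ measures how many samples a graph is worth.

Theorem 2.1 concerns uniform generalization, so a particular training algorithm may do better than its lower bounds. Our example has rare atoms, as admissibility allows, and we do not determine the threshold under additional lower bounds on the measure of balls. It is also open whether the factor $T(1+\log N/d)$ in Theorem 2.2 can be removed.

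## A Outline of the Appendix

Appendix B proves the two estimates on neighborhood growth. Appendix C analyzes the addresses and switches.

## B Neighborhood Growth

In an Erdős–Rényi graph with edge probability $p$, breadth-first search shows that $|B_t(S)|$ is stochastically dominated by the total size of $|S|$ independent Galton–Watson trees. These trees have $\mathrm{Bin}(N,p)$ offspring and are cut at depth $t$.

*Proof of Lemma 3.1.* Among the sets $S$ with $|B_T^H(S)|\ge\kappa|S|$, including the empty set, choose one that maximizes $|B_T^H(S)|$. Put $\mathrm{Bad}(H)=B_T^H(S)$. If $|B_T^H(i)\setminus\mathrm{Bad}(H)|\ge\kappa$ for some $i$, adding $i$ to $S$ contradicts maximality. Since $i\in B_T^H(v)$ if and only if $v\in B_T^H(i)$, this proves (1).

For (2), put $\bar d=(1+1/T)d$ and $\theta=d^{1-T}/50$. Then $\theta\bar d^{\,T-1}\le e/50<1/18$. Let $\psi_t$ be the logarithmic moment generating function, at $\theta$, of the size of one dominating tree of depth $t$. We have
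$$\psi_0=\theta,\qquad\psi_{t+1}\le\theta+\bar d(e^{\psi_t}-1).$$
We claim that $\psi_t\le3\theta\bar d^{\,t}$ for $t\le T$. Suppose this holds up to some $t<T$. Then $\psi_s\le1$ for $s\le t$, and $e^x-1\le x+x^2$ on $[0,1]$ gives
$$\frac{\psi_{t+1}}{\bar d^{\,t+1}}\le\theta+\sum_{s=0}^t\big(\theta\bar d^{\,-s-1}+9\theta^2\bar d^{\,s}\big)\le2\theta+18\theta^2\bar d^{\,t}\le3\theta.$$
In particular, $\psi_T\le\bar d/6\le d$. Thus $\mathbb Ee^{\theta|B_T^H(S)|}\le e^{d|S|}$ for every fixed $S$.

Since $\theta\kappa/2=d+4\log N$, the definition of $\mathrm{Bad}(H)$ yields
$$\mathbb Ee^{\theta|\mathrm{Bad}(H)|/2}\le\sum_S\mathbb Ee^{\theta|B_T^H(S)|-\theta\kappa|S|/2}\le\sum_SN^{-4|S|}\le e^{N^{-3}}.$$
Finally, $1/\kappa\le\theta/2$. ∎

*Proof of Lemma 4.3.* Generation $s$ of the dominating tree has mean $d^s$ and variance at most $d^{2s}/(d-1)$. Its second moment is therefore at most $2d^{2s}$. Minkowski's inequality gives $\mathbb E|B_t(1)|^2\le8d^{2t}$. Together with $Y\le N$, this proves the second-moment bound.

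Let $Y_t$ be the number of nodes at distance exactly $t$ from node $1$. Given the search up to depth $t$, the mean of $Y_{t+1}$ is
$$(N-|B_t(1)|)\big(1-(1-\rho)^{Y_t}\big)\ge dY_t-\frac{d^2}{2N}Y_t^2-\frac dN|B_t(1)|Y_t\ge dY_t-\frac{d^2}N|B_t(1)|^2.$$
Taking expectations, dividing by $d^{t+1}$ and summing gives $\mathbb EY_T\ge d^T(1-16d^T/N)$. If $d^T\le N/32$, this is at least $d^T/2$.

If $d^T>N/32$ and $N\ge64$, decrease $d$ and $T$, keeping $d\ge2$ and $T\ge1$, until $N/64\le d^T\le N/32$. Monotonicity gives $\mathbb EY\ge N/128$. If $N<64$, use $Y\ge1$. ∎

## C Analysis of the Switches

*Proof of Lemma 4.2.* Put $\nu=\lfloor\log_2N\rfloor$ and $\zeta=\frac12\min(\beta,T\beta-1)$. A node at $b(s,k,1)$ is joined to a given veto node with probability $p_k$, where
$$Np_k=c_0k(N2^{-k})^\beta.$$
Choose a constant integer $k_*$, independent of $j$, such that for all large $N$,
$$Np_k\ge4\Lambda\log N\quad(1\le k\le\nu-k_*),\qquad Np_{\nu+k_*}\le\tfrac\zeta2\log N.\tag{13}$$
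Such a choice is possible by the following three estimates:

- For $k<\nu/2$, we have $Np_k\ge c_0N^{\beta/2}$.
- For $\nu/2\le k\le\nu-k_*$, we have $Np_k\ge c_0\nu2^{\beta k_*}/2$.
- For $k=\nu+k_*$, we have $Np_k\le c_0(\nu+k_*)2^{\beta(1-k_*)}$.

Take $N$ so large that $\nu-k_*\ge\#s$ for all switches of scale $j$. Define
$$\mathrm{Off}_s=\{\text{no node lies at any }b(s,k,0)\text{ with }k>\nu-k_*\},$$
$$\mathrm{On}_s=\{\text{some node lies at }b(s,\nu+k_*,0)\}.$$
The expected number of nodes in the first set of atoms is at most $2^{k_*}/\Lambda$. In the second it is at least $2^{-k_*}/(2\Lambda)$.

All these events are determined by the node counts in $2K_j$ disjoint sets of mass $O(1/N)$. These counts are within $o(1)$ in total variation of independent Poisson variables with the same means. This proves the assertion about the events, with
$$p_0=\min\big\{\exp(-2^{k_*}/\Lambda),\ 1-\exp(-2^{-k_*}/(2\Lambda))\big\}.$$

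With high probability, the node positions have the following properties, for all switches $s$ of scale $j$.

- There are at least $N/(2\Lambda)$ veto nodes.
- Every address atom of scale $j$ carries a fraction of the nodes that is bounded away from zero.
- Every atom $b(s,\nu+k_*,t)$ with $1\le t<T$ carries $N^{1-o(1)}$ nodes.
- Every $I_s$ contains $(1+o(1))N/(\Lambda K_j)$ interior root nodes.

Condition on such positions. The edges are then independent.

*Addresses.* The link weights between address atoms of scale $j$ are fixed and positive. For $u'\in u$, the weight between an interior root in $I_{(j,u)}$ and $a(j,T-1,u')$ is at least $1/\log N$ for large $N$. Each of these nodes therefore misses a given required atom with probability at most $\exp(-N^{\beta-o(1)})$. By a union bound, with high probability there is no such miss.

Induction now shows that, for $1\le t<T$, the formula $A_{t,u}$ holds exactly at the nodes at $a(j,t,u)$. Roots in $I_{(j,u)}$ have weight zero to $a(j,T-1,u')$ when $u'\notin u$. This proves assertion 1, using only $\beta>0$.

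*Switches that are off.* By (13), a node at $b(s,k,1)$ with $k\le\nu-k_*$ has no veto neighbor with probability at most $N^{-2}$. With high probability, all such nodes fail $S_1$. If $\mathrm{Off}_s$ occurs, the nodes at $b(s,k,1)$ with larger $k$ have no $\mathsf s_0$-neighbor, so they also fail $S_1$.

By rule 2, no node at any $b(s,k,t)$ with $t\ge1$ then satisfies $S_t$. Every $\mathsf s_{T-1}$-neighbor of scale $j$ of a root in $I_s$ belongs to the switch $s$. This proves assertion 2.

*Switches that are on.* Suppose $\mathrm{On}_s$ occurs, and put $k=\nu+k_*$. The links in the chain $b(s,k,\cdot)$ have weight $N^{-o(1)}$. By (13), a node at $b(s,k,1)$ has no veto neighbor with probability at least
$$(1-p_k)^N\ge e^{-2Np_k}\ge N^{-\zeta}.$$
Independently, it has a neighbor at $b(s,k,0)$ with probability at least $N^{\beta-1-o(1)}$. Different nodes use disjoint sets of edges. By Chernoff's inequality, with high probability at least $N^{\beta-\zeta-o(1)}$ nodes at $b(s,k,1)$ satisfy $S_1$.

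Expose the remaining links one level at a time. If $n'$ nodes at level $t-1$ satisfy $S_{t-1}$, then the nodes at level $t$ satisfy $S_t$ independently, each with probability at least $\frac12\min\{1,n'N^{\beta-1-o(1)}\}$. By induction and Chernoff's inequality, with high probability at least
$$N^{\min(1,\,t\beta-\zeta)-o(1)}$$
nodes at $b(s,k,t)$ satisfy $S_t$, for each $1\le t<T$.

An interior root in $I_s$ is joined to each node at $b(s,k,T-1)$ with probability at least $N^{\beta-1-o(1)}$. It therefore fails $S_T$ with probability at most
$$\exp\big(-N^{\min(\beta,\,T\beta-1-\zeta)-o(1)}\big).$$
Both $\beta$ and $T\beta-1-\zeta$ are positive, so a union bound over the roots proves assertion 3. There are only $K_j$ switches at the fixed scale $j$, so the three assertions hold for all of them simultaneously with high probability. ∎
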